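# Learning Sums of Few Determinants and Pfaffians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a fixed-parameter algorithm for worst-case decomposition of alternating tensors. Suppose that $T\in\Lambda^d\mathbb F^n$, with $\mathbb F=\mathbb R$ or $\mathbb C$, is a sum of $k$ wedge products. From measurements of $T$, we deterministically find a shortest such sum in time $k^{O(k^3)}\cdot\mathrm{poly}(n)$, for every order $d$. Equivalently, we properly learn sums of $k$ determinants $\sum_i\det(ZW_i)$. The same bound holds for sums of pure spinors, also called fermionic Gaussian states. To our knowledge, no polynomial-time algorithm was known for either problem even at $k=3$.

The algorithm rests on a sharp rank bound for identities among Pfaffians. It lets us restrict the input to dimension $8k$ so that *every* shortest decomposition of the restriction extends, uniquely and by linear algebra, to the input.

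We also show that border rank at most $k$ is detected in dimension $O(k^4)$. This gives explicit bounds for secant varieties of Grassmannians and spinor varieties, where the earlier finiteness theorems used Noetherianity.

## 1 Introduction

An *alternating tensor* of order $d$ is an element $T=\sum_{|J|=d}T_Je_J$ of $\Lambda^d\mathbb F^n$. We call the $n$ coordinates of $\mathbb F^n$ its *modes*. A *Slater determinant* is a nonzero wedge product $w_1\wedge\dots\wedge w_d$. The *Slater rank*, or Grassmann rank, of $T$ is the least number of Slater determinants with sum $T$. A *measurement* evaluates $T$ on $d$ covectors.

Alternating tensors are the wave functions of $d$ fermions, and Slater rank is a basic measure of their entanglement [ESBL02]. When the number of particles is not fixed, Gaussian states take the place of Slater determinants. Short sums of Gaussian states are used to represent ground states [BG17] and to simulate quantum circuits [CS23, DiK24].

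For ordinary tensors, worst-case decomposition from measurements takes polynomial time at constant rank [BSV21] and is fixed-parameter tractable [PSV24, BS25]. Saraf and Shringi [SS26] obtained time $k^{O(k^2)}\cdot\mathrm{poly}(n,d)$. These algorithms do not help with alternating tensors, because one Slater determinant already has ordinary rank at least $\binom d{\lfloor d/2\rfloor}$. Their methods also rely on a partition of the variables and on the linear factors of the summands. Here there is no partition, and the summands are irreducible polynomials.

The existing algorithms for Slater rank treat small dimensions [ABMM21], generic tensors of low rank [Van24], or tensors satisfying a Kruskal-type condition [BL26]. Learning algorithms for related circuits assume non-degeneracy [BGKS22]. For an arbitrary input, the direct method solves a polynomial system in about $kdn$ unknowns.

**Our result (informal).** *Given measurement access to a sum of $k$ Slater determinants, or of $k$ Gaussian states, one can deterministically find a shortest decomposition in time $k^{O(k^3)}\cdot\mathrm{poly}(n)$. No assumption is made on the summands.*

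### 1.1 Reconstruction of Sums of Determinants and Pfaffians

Measurements of $T$ are values of the polynomial $\sum_JT_J\det Z_J$, where $Z$ is a $d\times n$ matrix of variables and $Z_J$ consists of its columns in $J$. By Cauchy–Binet, $T$ has Slater rank at most $k$ exactly when this polynomial has the form
$$\det(ZW_1)+\dots+\det(ZW_k),\qquad W_i\in\mathbb F^{n\times d}.$$
If $Z$ and the $W_i^{\mathsf T}$ are block diagonal with one row per block, this is a set-multilinear depth-3 circuit of top fan-in $k$. Our problem is thus proper learning with determinant gates in place of product gates.

For the second model, let $\psi=(\psi_J)$ be indexed by the even subsets of $[n]$. Its measurements are the values of
$$f_\psi(X)=\sum_J\psi_J\,\mathrm{Pf}(X_J),$$
where $X$ is an alternating $n\times n$ matrix and $X_J$ is a principal submatrix. A *Gaussian state* is a nonzero vector of the form $(c\,\mathrm{Pf}(A_J))_J$, or a nonzero limit of such vectors. These are the even pure spinors [Che54], and they are the vectors that underlie matchgate computation [Val02].

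In either model we call the permitted summands *atoms*. *Rank* is the least number of atoms in a decomposition. Over $\mathbb C$, a vector has *border rank* at most $k$ if it is a limit of vectors of rank at most $k$.

### 1.2 Our Results

All three theorems hold in both models.

**Theorem 1.1 (Learning).** *Let $\mathbb F=\mathbb R$ or $\mathbb C$. Let $\psi$ be a vector on $n$ modes, with integer entries of at most $\tau$ bits and rank at most $k$ over $\mathbb F$. There is a deterministic algorithm that, given these parameters and measurement access to $\psi$, outputs a shortest decomposition over $\mathbb F$ in time $k^{O(k^3)}\cdot\mathrm{poly}(n,\tau)$.*

The output coefficients lie in an explicitly given number field of degree $k^{O(k^3)}$. The running time is polynomial for $k=O((\log n/\log\log n)^{1/3})$.

The algorithm uses *restrictions*, defined in Section 3.3. These are linear maps to fewer modes that send atoms to atoms or zero. Their output can be measured by measuring their input.

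**Theorem 1.2 (Reduction to $8k$ modes).** *In time $2^{O(k)}\cdot\mathrm{poly}(n)$ one can list rational restrictions from $n$ modes to at most $8k$ modes with the following property. For every $\psi$ of rank at most $k$ over a field of characteristic zero, some listed restriction preserves the rank of $\psi$ and induces a bijection between the shortest decompositions of $\psi$ and those of its image.*

**Theorem 1.3 (Border rank).** *Over $\mathbb C$, a vector has border rank at most $k$ if and only if all its restrictions to at most $140k^4$ modes do. Consequently:*

- *Border rank at most $k$ is defined set-theoretically by equations of degree $k^{O(k^9)}$.*
- *For any input with $\tau$-bit integer entries, it can be tested in randomized time $k^{O(k^9)}\cdot\mathrm{poly}(n,\tau)$, using $2^{O(k^4)}$ measurements.*

Draisma and Eggermont [DE18] proved that secant varieties of Grassmannians are defined in bounded degree, and deduced that a polynomial-time membership test exists for each fixed $k$. A corresponding finiteness theorem for spinors is in [CDEST24]. Those proofs use Noetherianity and give no explicit dependence on $k$.

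Computing Slater rank is NP-hard (Section 9), so a running time polynomial in $k$ is unlikely. We do not know whether the exponent $k^3$ can be lowered to the $k^2$ that [SS26] achieves for ordinary tensors.

## 2 Proof Overview

We restrict the input, solve a small polynomial system, and lift the solution. This outline, and the use of a rank bound to compare two representations, come from depth-3 reconstruction [KS09, BSV21, SS26]. In [SS26], a solution for the restricted circuit may fail to lift, so the algorithm guesses which parts of it to keep. We show that in our models the whole solution lifts.

**A rank bound.** An atom is determined by the linear space of creation and annihilation operators that kill it. The operators that kill a whole family play the role of its greatest common divisor. We prove that a minimal identity among $r$ atoms involves at most $2r-4$ modes once this common part is removed.

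**Lifts exist.** Compare a short decomposition of the restriction with the restriction of the hidden decomposition. Their difference breaks into minimal identities. By the rank bound, the hidden terms in any one identity differ in fewer than $4k$ modes. A suitable restriction loses no information about such a family. It therefore has a right inverse that recovers these terms and preserves atoms. We apply this inverse to the whole identity.

**Lifts are unique.** Restoring one mode requires solving a linear equation $\sum_jz_j\phi_j=\psi_a$ for operators $z_j$. Any ambiguity in the solution would let us delete a term of the decomposition. Hence there is none when the decomposition is shortest.

**Border rank.** Here we use a different argument. We differentiate an approximate decomposition with respect to the choice of restriction. If the missing mode could not be restored, this would produce a subspace that expands too little under the operators. An isoperimetric inequality rules that out.

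## 3 Preliminaries

All fields have characteristic zero. Let $E=\mathbb F^n$. The exterior algebra $\Lambda E$ has basis $e_J$ for $J\subseteq[n]$. We identify elements of $\Lambda^2E$ with alternating matrices. The *support* $\mathrm{supp}\,A\subseteq E$ is the column space of $A$, and $A\in\Lambda^2(\mathrm{supp}\,A)$.

### 3.1 Pure Spinors

The space $V=E\oplus E^*$ acts on $\Lambda E$, with $E$ acting by wedge product and $E^*$ by contraction. For $y,z\in V$, the operator $yz+zy$ is a scalar $(y,z)$. This is a nondegenerate symmetric bilinear form.

For $\psi\ne0$, the space $L(\psi)=\{z\in V:z\psi=0\}$ is isotropic. We call $\psi$ *pure* if $\dim L(\psi)=n$. We use the following classical facts.

**Fact 3.1** ([Che54, Chapter III]).

(a) *An isotropic subspace $L$ of dimension $n$ equals $L^\perp$, and the vectors killed by $L$ form a line. The pure spinors and zero form a Zariski closed set.*

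(b) *If $\psi$ is pure and $z\notin L(\psi)$, then $z\psi$ is pure. If $z$ is also isotropic, then $L(z\psi)=\mathbb Fz\oplus(L(\psi)\cap z^\perp)$.*

(c) *Fix $J\subseteq[n]$. Put $\gamma_a=e_a^*$ for $a\in J$ and $\gamma_a=e_a$ otherwise. The pure spinors with nonzero $e_J$-coefficient are exactly the vectors*
$$\psi=c\exp\Big(\sum_{a<b}B_{ab}\gamma_a\gamma_b\Big)e_J,\qquad c\neq0.\tag{1}$$
*For these, $V=L(\psi)\oplus\mathrm{span}(\gamma_1,\dots,\gamma_n)$.*

(d) *The even pure spinors and zero form the Zariski closure of $\{c\exp A:A\in\Lambda^2E\}$. Multiplication by $\exp A$ preserves purity. So does the transpose $\sigma_X$ of multiplication by $\exp X$ on $\Lambda E^*$, for $X\in\Lambda^2E^*$.*

(e) *A nonzero element of $\Lambda^dE$ is pure if and only if it is a Slater determinant.*

We store pure spinors in the *chart form* (1). Pairings between them are Pfaffians, and can be computed in polynomial time [Val02].

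### 3.2 A Common Language for the Two Models

The operator $\prod_{a\le d}(e_a+e_a^*)$ sends $e_J$ to $\pm e_{J\triangle[d]}$ and preserves purity. In the Slater model we apply it once and for all.

Write $E=E^-\oplus E^+$, where $E^-$ is spanned by the first $d$ basis vectors and $E^+$ by the rest. Give $E^\pm$ *charge* $\pm1$, and extend charge additively to $\Lambda E$. The operator above identifies $\Lambda^{d+c}E$ with the vectors of charge $c$. So we have:

- In the **Gaussian model**, inputs are even vectors and atoms are even pure spinors.
- In the **Slater model**, inputs have charge zero and atoms are pure spinors of charge zero.

In the Slater model, $V=V^+\oplus V^-$, where $V^\pm$ changes charge by $\pm1$. Both summands are isotropic, and $V^+$ corresponds to the original wedge operators. The annihilator of an atom is graded, meaning that it is the sum of its intersections with $V^+$ and $V^-$.

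A 2-form, a product $\gamma_a\gamma_b$, or a linear map is *admissible* if it preserves charge. In the Gaussian model everything is admissible. The atoms are the vectors (1) in which $e_J$ is an atom and only admissible products occur.

For admissible $X$, we have $f_\psi(X)=\langle\psi,\exp X\rangle$. In the Slater model, $\exp X$ corresponds to a wedge of $d$ covectors by Fact 3.1(e). Thus $f_\psi(X)$ is a measurement in both models.

### 3.3 Restrictions

An admissible linear map $p:E\to\bar E$ induces an algebra map $\Lambda E\to\Lambda\bar E$, also written $p$. A *restriction* is a map $p\sigma_X$ with $p$ and $X$ admissible. By Fact 3.1(d), it sends atoms to atoms or zero. It therefore increases neither rank nor border rank. Moreover,
$$f_{p\sigma_X\psi}(Y)=f_\psi(X+p^{\mathsf T}Yp).\tag{2}$$
In particular, a composition of restrictions is a restriction.

All entries of a restriction to $m$ modes can be found with $2^{O(m)}$ measurements. To find the entry indexed by $J$, let $Y$ be supported on an admissible perfect matching of $J$. Then (2) is multilinear in the $|J|/2$ free entries of $Y$. Its top coefficient is the desired entry, up to a known sign.

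### 3.4 Splitting and Polynomial Systems

A finite family of nonzero vectors is *connected* if, for every partition into two nonempty parts, the spans of the parts have a nonzero common vector. A *minimal identity* is a vanishing sum of nonzero vectors with no nonempty proper vanishing subsum. Its terms form a connected family.

We need the matrix case of the splitting theorem of Lovitz and Petrov.

**Theorem 3.2** ([LP23, Theorem 4]). *If the rank-one matrices $a_i\otimes b_i$ form a connected family, then*
$$\dim\mathrm{span}(a_i\otimes b_i)\ge\dim\mathrm{span}(a_i)+\dim\mathrm{span}(b_i)-1.$$

**Theorem 3.3** ([BPR06, Chapters 13 and 14]). *Let $Q$ be a polynomial in $v$ variables, of degree at most $D\ge2$, with $\tau$-bit integer coefficients. In deterministic time $D^{O(v)}\mathrm{poly}(\tau)$ one can:*

- *find a real zero of $Q$, if there is one, with coordinates in a number field of degree $D^{O(v)}$;*
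- *decide the real sentence $\forall\delta>0\ \exists x:\ Q(x)<\delta$.*

Systems of equations reduce to one equation by summing squares. Complex unknowns are split into real and imaginary parts.

## 4 A Rank Bound for Pfaffian Identities

The *width* of a family of pure spinors $\psi_i$ is $n-\dim\bigcap_iL(\psi_i)$. A subfamily has at most the width of the whole family.

**Theorem 4.1.** *A connected family of pure spinors spanning a space of dimension $s$ has width at most $2(s-1)$. In particular, a minimal identity with $r$ pure terms has width at most $2r-4$.*

The bound is attained by $\bigwedge_{j=1}^{s-1}(e_{2j-1}+te_{2j})$ at $s+1$ distinct values of $t$. For Slater determinants of subspaces $W_i$, the width is $\dim\sum W_i-\dim\bigcap W_i$. The theorem therefore extends the set-multilinear rank bound of [SS26, Theorem 3.9]. For Grassmannians, related bounds on spans appear in the study of subspaces in special position [BP].

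*Proof.* We use induction on $s$. The case $s=1$ is immediate. Deleting repeated points preserves connectedness, span and width. So assume that $s\ge2$ and that $\psi_0,\dots,\psi_r$ are pairwise non-proportional. Let $U$ be their span, and put $L_i=L(\psi_i)$.

**Case 1: the images of $\psi_1,\dots,\psi_r$ in $U/\mathbb F\psi_0$ are not connected.** For $C\subseteq[r]$, let $U_C$ be the span of $\psi_0$ and the $\psi_i$ with $i\in C$. There is a partition $[r]=C\sqcup D$ into nonempty sets with $U_C\cap U_D=\mathbb F\psi_0$.

The family indexed by $\{0\}\cup C$ is connected. Indeed, suppose that it splits into $\{0\}\cup C'$ and $C''$. Since $U_C\cap(U_{C'}+U_D)=U_{C'}$, the part $C''$ would split off from the whole family. The same holds for $\{0\}\cup D$.

We have $\dim U_C+\dim U_D=s+1$, and both dimensions are less than $s$. By induction, the two common annihilators have codimensions at most $2(\dim U_C-1)$ and $2(\dim U_D-1)$ in $L_0$. Their intersection has codimension at most $2(s-1)$.

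**Case 2: these images are connected.** For each partition $[r]=C\sqcup D$ into nonempty sets, choose vectors
$$u_C\in\mathrm{span}(\psi_i:i\in C),\qquad u_D\in\mathrm{span}(\psi_i:i\in D)$$
with the same nonzero image modulo $\psi_0$. Choose $z\in L_0$ such that:

1. $z\psi_i\ne0$ for all $i\ge1$, and $zu_C\neq0$ for every partition;
2. $z\notin L_i+L_j$ whenever $L_0\not\subseteq L_i+L_j$.

By Fact 3.1(a), these conditions exclude only finitely many proper subspaces of $L_0$.

Condition 1 has the following consequence.

$(*)$ If a linear map $\Phi$ on $U$ satisfies $\psi_0\in\ker\Phi\subseteq\ker z$, then $\Phi\psi_1,\dots,\Phi\psi_r$ is a connected family.

Indeed, these vectors are nonzero, and $\Phi u_C=\Phi u_D\ne0$ for every partition.

In particular, $z\psi_1,\dots,z\psi_r$ is a connected family of pure spinors. Its span has dimension $s'\le s-1$. Put $I=\bigcap_{i\ge1}L(z\psi_i)$. By induction,
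$$n-\dim I\le2(s'-1).\tag{3}$$
By Fact 3.1(b), there are linear forms $\lambda_i$ on $I$ with $y-\lambda_i(y)z\in L_i$ for all $y\in I$. Note that $z\in I$ and $\lambda_i(z)=1$.

Let $K=\bigcap_i\ker\lambda_i$. This space kills $\psi_1,\dots,\psi_r$. By connectedness $\psi_0$ lies in their span, so $K$ kills it too. Hence the width is at most $n-\dim K$. Put $I_0=I\cap L_0$, which contains $K$ and $z$. We claim that
$$\dim I/I_0\le1.\tag{4}$$
If all $\lambda_i$ are equal, then $I=K+\mathbb Fz=I_0$. Otherwise, $\lambda_i(y)\ne\lambda_j(y)$ for some $i,j,y$. Subtracting gives $z\in L_i+L_j$, so $L_0\subseteq L_i+L_j$ by condition 2. Taking orthogonal complements gives $L_i\cap L_j\subseteq L_0$. Thus
$$\ker(\lambda_i-\lambda_j)\subseteq\mathbb Fz+(L_i\cap L_j)\subseteq L_0,$$
which proves (4).

Finally, define $\Phi:U\to\mathrm{Hom}(I_0,\Lambda E)$ by $\Phi(u)(y)=yu$. It kills $\psi_0$, and $\ker\Phi\subseteq\ker z$ because $z\in I_0$. For $i\ge1$,
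$$\Phi\psi_i=\lambda_i|_{I_0}\otimes z\psi_i.$$
By $(*)$, these rank-one matrices form a connected family. Their span has dimension at most $s-1$, so Theorem 3.2 gives
$$\dim I_0/K+s'-1\le s-1.\tag{5}$$
Adding (3), (4) and (5), we obtain $n-\dim K\le s+s'-1\le2(s-1)$. □

## 5 Restricting to Few Modes

Consider a sum $\sum_ic_i\exp A_i$ of at most $k$ atoms. For a nonempty set $C$ of indices, put
$$P_C=\sum_{i,j\in C}\mathrm{supp}(A_i-A_j).$$
In the Slater model this subspace is graded. The annihilator of $\exp A$ is $\{\xi-\iota_\xi A:\xi\in E^*\}$, where $\iota_\xi$ is contraction. It follows that the terms indexed by $C$ have width $\dim P_C$.

**Definition 1.** Put $h=4k$. An admissible surjection $p:E\to\bar E$ is *faithful* to this sum if, for all $i,j$ and $C$,
$$\mathrm{rank}\,p(A_i-A_j)\ge\min\{\mathrm{rank}(A_i-A_j),h\},\qquad\dim p(P_C)\ge\min\{\dim P_C,h\}.$$
Here rank means matrix rank.

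**Lemma 5.1 (Lifts exist).** *Let $p$ be faithful to $\psi=\sum_ic_i\exp A_i$. Suppose that $p\psi=\phi_1+\dots+\phi_l$ with atoms $\phi_j$ and $0\le l\le k$. Then there are atoms $\tilde\phi_j$ with $p\tilde\phi_j=\phi_j$ and $\psi=\sum_j\tilde\phi_j$.*

*Proof.* Partition the identity $\sum_ic_i\exp(pA_i)-\sum_j\phi_j=0$ into minimal identities. It suffices to lift each of them. Write one as
$$\sum_{i\in C}c_i\exp(pA_i)=\sum_{j\in D}\phi_j.\tag{6}$$
If $C$ is empty, apply any admissible right inverse of $p$.

Otherwise, since (6) has at most $2k$ terms, Theorem 4.1 gives
$$\dim\sum_{i,j\in C}\mathrm{supp}\,p(A_i-A_j)\le4k-4<h.$$
By faithfulness, $p$ preserves the rank of each $A_i-A_j$ with $i,j\in C$. Hence it maps the support of this form onto the support of its image. The displayed sum is therefore $p(P_C)$. Using faithfulness again, $p$ is injective on $P_C$.

Choose an admissible right inverse $q$ of $p$ such that $qp$ is the identity on $P_C$. Fix $i_0\in C$ and define the linear map
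$$\mathcal L(\phi)=\exp(A_{i_0})\wedge q\big(\exp(-pA_{i_0})\wedge\phi\big).$$
It satisfies $p\mathcal L=\mathrm{id}$ and sends atoms to atoms. For $i\in C$ we have $A_i-A_{i_0}\in\Lambda^2P_C$, so $\mathcal L(\exp(pA_i))=\exp A_i$. Apply $\mathcal L$ to (6) and put $\tilde\phi_j=\mathcal L(\phi_j)$. □

We now construct faithful restrictions deterministically. Give $J\subseteq[n]$ the weight $\omega(J)=\sum_{a\in J}a$.

**Lemma 5.2.** *A pure spinor has exactly one nonzero coordinate of least weight.*

*Proof.* Let $D_t=\mathrm{diag}(t,t^2,\dots,t^n)$, and let $\mu$ be the least weight occurring in the pure spinor $\phi$. The weight-$\mu$ part $\phi^0$ is the value of $t^{-\mu}D_t\phi$ at $t=0$. It is pure by Fact 3.1(a).

Since $\phi^0$ is an eigenvector of every $D_t$, the space $L(\phi^0)$ is invariant under the induced action on $V$. This action has the distinct weights $\pm1,\dots,\pm n$. So $L(\phi^0)$ is a coordinate subspace, and $\phi^0$ is a multiple of one $e_J$. □

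**Lemma 5.3.** *In time $2^{O(k)}\mathrm{poly}(n)$ one can construct a list $\mathcal R_k$ of rational admissible pairs $(X,p)$, with $p$ mapping onto at most $8k$ modes, such that the following holds. For any atoms $\psi_1,\dots,\psi_{k'}$ with $k'\le k$, some pair satisfies $\sigma_X\psi_i=c_i\exp A_i$ for all $i$, with $p$ faithful to their sum.*

*Proof.* Let $N=2^{k+3}kn^2+1$. The list is indexed by $(t,s_1,s_2)\in[N]^3$.

**The shift.** In the Gaussian model, put $X^0_{ab}=1$ for $a<b$. In the Slater model, put $X^0_{ab}=1/(b-a)$ for $a\le d<b$, and set the other entries above the diagonal to zero. For every atom $e_J$, the number $\mathrm{Pf}(X^0_J)$ is nonzero. It is $1$ in the first model and a Cauchy determinant, up to sign, in the second.

Set $X_{ab}=t^{a+b}X^0_{ab}$. The constant coefficient of $\sigma_X\psi_i$ is
$$f_{\psi_i}(X)=\sum_J(\psi_i)_J\,\mathrm{Pf}(X^0_J)\,t^{\omega(J)}.$$
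By Lemma 5.2, this is a nonzero polynomial in $t$ of degree at most $n^2$. Some $t\in[N]$ makes all these coefficients nonzero. Fact 3.1(c) then gives $\sigma_X\psi_i=c_i\exp A_i$.

**The projection.** We use a rank condenser in the manner of [GR08, FS12]. Let $M(s)$ be the $h\times n$ matrix with entry $a^bs^a$ in row $b$ and column $a$, for $0\le b<h$ and $a\in[n]$. For any matrix $Z$ with $n$ rows,
$$\mathrm{rank}\,M(s)Z=\min\{\mathrm{rank}\,Z,h\}\tag{7}$$
for all but at most $hn$ values of $s$. To see this, let $r$ be the right-hand side. Take $r$ independent columns of $Z$ and the first $r$ rows of $M(s)$. Cauchy–Binet expands the resulting determinant into minors of $Z$, multiplied by nonzero Vandermonde determinants and by $s^{\omega(J)}$. Its lowest term is unique by Lemma 5.2, and its degree is at most $hn$.

Let $\pi_1,\pi_2$ be the projections onto $E^+,E^-$ in the Slater model. Let both be the identity in the Gaussian model. Define
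$$p(v)=\big(M(s_1)\pi_1v,\ M(s_2)\pi_2v\big),$$
and let $\bar E$ be the image. Its dimension is at most $2h=8k$.

Choose $s_1$ so that (7) holds for all matrices $\pi_1(A_i-A_j)\pi_2^{\mathsf T}$ with $i<j$, and for a spanning matrix of each $\pi_1P_C$. Then choose $s_2$ so that (7) holds for the transposes of the matrices $M(s_1)\pi_1(A_i-A_j)\pi_2^{\mathsf T}$, and for each $\pi_2P_C$. Each choice excludes at most $2^{k+1}hn<N$ values.

The off-diagonal block of $p(A_i-A_j)$ now has rank $\min\{\mathrm{rank}\,\pi_1(A_i-A_j)\pi_2^{\mathsf T},h\}$. This gives the first condition of Definition 1. In the Slater model we use here that an admissible form has twice the rank of its off-diagonal block. The second condition follows from (7), using in the Slater model that $P_C=\pi_1P_C\oplus\pi_2P_C$. □

**Corollary 5.4 (Identity testing).** *A sum $\psi$ of at most $k$ atoms is zero if and only if $p\sigma_X\psi=0$ for all $(X,p)\in\mathcal R_k$.*

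*Proof.* Take a pair given by Lemma 5.3 and apply Lemma 5.1 with $l=0$. The map $\sigma_X$ is invertible. □

## 6 Reconstructing from a Restriction

**Lemma 6.1.** *Let $\phi_1+\dots+\phi_l$ be a shortest decomposition into atoms. Then the sum of subspaces $V\phi_1+\dots+V\phi_l$ is direct.*

*Proof.* Suppose that $\sum_j\eta_j=0$, where $\eta_j=z_j\phi_j$ and $\eta_1\ne0$. In the Slater model the relation separates by charge, so we may assume that all $z_j$ have the same charge.

For each $j$ with $\eta_j\ne0$, we have $z_j\notin L(\phi_j)=L(\phi_j)^\perp$. Choose $y_j\in L(\phi_j)$ with $(y_j,z_j)=1$. In the Slater model, choose it of charge opposite to $z_j$. Then $y_j\eta_j=\phi_j$.

Subtracting $y_1\sum_j\eta_j=0$ gives
$$\sum_j\phi_j=\sum_{j:\,\eta_j=0}\phi_j+\sum_{j:\,\eta_j\ne0}(y_j-y_1)\eta_j.$$
By Fact 3.1(b), every term on the right is an atom or zero. The term with $j=1$ is zero. This is a shorter decomposition, a contradiction. □

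**Lemma 6.2 (Lifts are unique and computable).** *Let $p$ be an admissible surjection onto $m$ modes, and let $p\psi=\sum_j\phi_j$ be a shortest decomposition. There is at most one tuple of atoms $\tilde\phi_j$ with $p\tilde\phi_j=\phi_j$ and $\sum_j\tilde\phi_j=\psi$. If it exists, it can be found from $2^{O(m)}n^2$ measurements by solving $O(n^2)$ linear systems of size $2^{O(m)}$.*

*Proof.* Choose a basis of $E$, respecting charge, in which $e_{m+1},\dots,e_n$ span $\ker p$. Identify $\bar E$ with the span of $e_1,\dots,e_m$. Expand
$$\psi=p\psi+\sum_{a>m}e_a\psi_a+\sum_{m<a<b}e_ae_b\psi_{ab}+\cdots,$$
with coefficients in $\Lambda\bar E$. The vectors $\psi_a$ and $\psi_{ab}$ can be read from restrictions to at most $m+2$ modes.

For each $j$, choose $J_j\subseteq[m]$ at which $\phi_j$ has a nonzero coefficient. Let $M_j$ be the span of $\gamma_1,\dots,\gamma_m$ in that chart. Any lift has the same coefficient at $J_j$. By (1), it has the form
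$$\tilde\phi_j=\exp\Big(\sum_{a>m}e_az_{ja}+\sum_{m<a<b}\beta_{jab}e_ae_b\Big)\phi_j,\qquad z_{ja}\in M_j,\quad\beta_{jab}\in\mathbb F.$$
Comparing coefficients gives
$$\sum_jz_{ja}\phi_j=\psi_a,\tag{8}$$
$$\sum_j\beta_{jab}\phi_j=\psi_{ab}+\sum_jz_{ja}z_{jb}\phi_j.\tag{9}$$
By Lemma 6.1 and $M_j\cap L(\phi_j)=0$, the linear system (8) has at most one solution for each $a$. Once these systems are solved, (9) is linear in the $\beta_{jab}$. It has at most one solution, because the terms of a shortest decomposition are linearly independent. These data determine the lifts. □

## 7 Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.2.* Apply Lemma 5.3 to a decomposition of $\psi$. Since $\sigma_X$ is a linear bijection that permutes the atoms, we may replace $\psi$ by $\sigma_X\psi$.

Restriction cannot increase rank, and by Lemma 5.1 the map $p$ does not decrease it. Hence $p$ sends shortest decompositions to shortest decompositions. This correspondence is surjective by Lemma 5.1 and injective by Lemma 6.2. □

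*Proof of Theorem 1.1.* For each $(X,p)\in\mathcal R_k$, do the following.

1. Compute all entries of $\bar\psi=p\sigma_X\psi$.
2. For $l=0,1,\dots,k$, try every choice of charts for $l$ atoms, and solve the equations stating that their sum is $\bar\psi$. Keep the first solution found. It is a shortest decomposition of $\bar\psi$.
3. Solve (8) and (9) for $\sigma_X\psi$. Discard the pair if they have no solution giving atoms. Otherwise apply $\sigma_{-X}$ to the resulting atoms, and call their sum $\psi'$.
4. Test whether $\psi-\psi'=0$, using Corollary 5.4 with parameter $2k$. If so, output these atoms and stop.

Any output is a decomposition of $\psi$ whose length is the rank of a restriction of $\psi$. It is therefore shortest. The pair given by Theorem 1.2 produces an output, whichever solution step 2 finds.

There are $2^{O(k)}\mathrm{poly}(n)$ pairs, and $2^{O(k^2)}$ choices of charts for each. Every system in step 2 has $2^{O(k)}$ equations of degree $O(k)$ in $O(k^3)$ unknowns. Its coefficients are rational numbers with $\mathrm{poly}(n,k,\tau)$ bits. Theorem 3.3 solves it in time $k^{O(k^3)}\mathrm{poly}(n,\tau)$.

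Steps 3 and 4 use only linear algebra and Pfaffians in the number field produced by step 2. They need no further field extension. The systems (8) are mutually independent, as are the systems (9), so bit lengths grow only polynomially. The total time is $k^{O(k^3)}\mathrm{poly}(n,\tau)$. □

## 8 Border Rank

Let $\Sigma_k$ be the variety of vectors of border rank at most $k$. In the Gaussian model, we use the conventions $V^+=V^-=V$ and $E^+=E$.

For an atom $\phi$ in chart form, let $T_\phi$ be the span of $\phi$ and the admissible vectors $\gamma_a\gamma_b\phi$. This is the tangent space to the cone of atoms. By Fact 3.1(c),
$$V^+V^-\phi\subseteq T_\phi.\tag{10}$$
Put $\nu=\dim V^-\phi$. It equals $n$ in the Gaussian model and $\dim E^-$ in the Slater model.

Let $\Omega$ be an algebraically closed field. For a space $W$ of vectors over $\Omega((\varepsilon))$, let $\lim W$ consist of the constant terms of those vectors in $W$ that have no pole. It is an $\Omega$-space of the same dimension as $W$.

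**Lemma 8.1.** *Suppose that $\dim E^+\ge70k^4$. Let $\phi_1,\dots,\phi_l$ be atoms over $\Omega((\varepsilon))$, with $l\le k$, and put $\mathcal T=\lim\sum_iT_{\phi_i}$. Let $N$ be a space of odd vectors over $\Omega$, of charge $-1$ in the Slater model. If $V^+N\subseteq\mathcal T$, then $\dim N\le l\nu$.*

*Proof.* No nonzero vector of the stated kind is killed by all of $V^+$. This settles $l=0$, so assume $l\ge1$.

**The Gaussian model.** We have $\dim\mathcal T\le l\big(1+\binom n2\big)$. Suppose that $\dim N\ge ln+1$.

Order subsets by $\sum_{a\in J}2^a$. The vectors in $N$ have $\dim N$ different leading sets. If a vector has leading set $J$, then applying $e_a$ or $e_a^*$, as appropriate, gives leading set $J\triangle\{a\}$. Thus $\dim\mathcal T$ is at least the number of neighbours of some family of $ln+1$ odd vertices of the $n$-cube. Deleting the last coordinate identifies this neighbourhood with a closed neighbourhood in the $(n-1)$-cube.

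Harper's theorem [Har66] states that, among families of a given size, the closed neighbourhood is smallest for an initial segment in the order by cardinality and then lexicographically. Put $u=\binom{l+1}2$. The initial segment of size $ln+1$ consists of:

- all sets of size at most one;
- all pairs with least element less than $l$;
- the $u$ pairs $\{l,l+1\},\dots,\{l,l+u\}$.

Its closed neighbourhood contains all sets of size at most two, all triples with least element less than $l$, and all triples $\{l,i,j\}$ with $l<i\le l+u<j\le n-1$. Since $\binom{n-j}2\ge1+\binom n2-jn$ for $j\ge2$, the number of these sets is
$$1+\binom n2+\sum_{j=2}^l\binom{n-j}2+u(n-1-l-u)\ \ge\ l\Big(1+\binom n2\Big)+n-u(u+l+1).$$
We have $u(u+l+1)\le3l^4<n$. This contradicts the bound on $\dim\mathcal T$.

**The Slater model.** Put $a=\dim E^-=\nu$ and $b=\dim E^+$. We may assume $a\ge1$. Undo the identification of Section 3.2. With $H=\Omega^{a+b}$, we then have
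$$\mathcal T\subseteq\Lambda^aH,\qquad N\subseteq\Lambda^{a-1}H,\qquad H\wedge N\subseteq\mathcal T.$$
Identify a set $\{j_1>\dots>j_a\}$ with the Young diagram with rows $\lambda_i=j_i-(a+1-i)$. For $x\le a$ and $y\le b$, let $\rho_{x,y}$ be the coordinate projection onto diagrams with at most $x$ rows and $y$ columns. These correspond to the sets $J$ with $[a-x]\subseteq J\subseteq[a+y]$.

The map $\rho_{x,y}$ sends the smooth irreducible variety of Slater determinants into the cone over $\mathrm{Gr}(x,x+y)$. That cone has dimension $1+xy$, so the differential has rank at most $1+xy$ everywhere. Summing over the atoms and taking limits gives
$$\dim\rho_{x,y}(g\mathcal T)\le l(1+xy)\qquad\text{for all }g\in\mathrm{GL}(H).\tag{11}$$

Consider all pairs of subspaces with the same dimensions as $(N,\mathcal T)$ that satisfy (11) and $H\wedge N\subseteq\mathcal T$. They form a nonempty projective variety stable under $\mathrm{GL}(H)$. By Borel's fixed point theorem, used as in [DK14, Lemma 4.4], we may assume that both spaces are stable under upper triangular matrices.

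Both spaces are then spanned by basis vectors. The family $\mathcal F$ of diagrams occurring in $\mathcal T$ is closed under taking subdiagrams. By (11), at most $l(1+xy)$ of its members fit in an $x\times y$ box.

If a member of $\mathcal F$ has second row of length $y$, then $\binom{y+2}2\le l(1+2y)$, so $y<4l$. The same bound holds for second columns.

No set $I$ occurring in $N$ contains $a+b$. Otherwise, adding its largest missing element would give a member of $\mathcal F$ with two rows of length $b$. Hence $I\mapsto I\cup\{a+b\}$ injects the basis of $N$ into
$$\mathcal M=\{\lambda\in\mathcal F:\lambda_1=b\}.$$
It remains to show $|\mathcal M|\le la$. Put $R=16l^2$ and $x_0=\min\{a,R\}$.

First, at most $lx_0$ members of $\mathcal M$ have at most $x_0$ rows. Each gives $b-4l$ members of $\mathcal F$, by changing its first row to a length in $(4l,b]$, and all these are distinct. If there were $lx_0+1$ such members, then
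$$(lx_0+1)(b-4l)\le l(1+x_0b).$$
This implies $b\le4l^2x_0+5l<70l^4$, a contradiction.

Second, for each $x$ with $R<x\le a$, at most $l$ members of $\mathcal M$ have exactly $x$ rows. Such members differ outside the first row and column. Shorten that row and column to any lengths in $(4l,R]$. Each member then gives $(R-4l)^2$ diagrams of $\mathcal F$ in the $R\times R$ box, and all these are distinct. But
$$(l+1)(R-4l)^2-lR^2=R^2-8l(l+1)R+16l^2(l+1)>l,$$
so $l+1$ members would violate (11).

Therefore $|\mathcal M|\le lx_0+l(a-x_0)=la$. □

**Lemma 8.2.** *Let $\psi=\psi_0+e\psi_1$, where $\psi_0,\psi_1\in\Lambda E$ and $e$ is one additional mode, of charge $+1$ in the Slater model. Suppose that $\dim E^+\ge70k^4$ and that $\psi_0+z\psi_1\in\Sigma_k$ for all $z\in V^+$. Then $\psi\in\Sigma_k$.*

*Proof.* Write $z=\sum_az_av_a$, where the $v_a$ form a basis of $V^+$ and the $z_a$ are indeterminates. Let $\Omega$ be the algebraic closure of the field they generate over $\mathbb C$. Then $\psi_0+z\psi_1\in\Sigma_k$ over $\Omega$.

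Over an algebraically closed field, every point in the closure of the image of a morphism is the limit of the image of a Laurent series point (see [BCS97, Chapter 20]). So there are $l\le k$ atoms over $\Omega((\varepsilon))$ with
$$\phi_1+\dots+\phi_l=\psi_0+z\psi_1+O(\varepsilon).\tag{12}$$
Choose $l$ minimal, and put
$$\mathcal T=\lim\sum_iT_{\phi_i},\qquad N=\lim\sum_iV^-\phi_i.$$
Lemma 6.1, applied over $\Omega((\varepsilon))$, gives $\dim N=l\nu$. By (10), $V^+N\subseteq\mathcal T$.

The derivation $\partial/\partial z_a$ extends to $\Omega$, and then coefficientwise to $\Omega((\varepsilon))$. Differentiating (1) shows that it sends $\phi_i$ into $T_{\phi_i}$. Applying it to (12) gives $v_a\psi_1\in\mathcal T$. Thus
$$V^+(N+\Omega\psi_1)\subseteq\mathcal T.$$
Lemma 8.1 now forces $\psi_1\in N$. That is, $\psi_1=\sum_iy_i\phi_i+O(\varepsilon)$ for some $y_i\in V^-$ with Laurent series coefficients.

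Each $\phi_i+ey_i\phi_i$ is an atom by Fact 3.1(c). Their sum tends to $\psi_0+z\psi_1+e\psi_1$, which therefore lies in $\Sigma_k$. The equations of $\Sigma_k$ thus vanish on this vector identically in the $z_a$. Set $z=0$. □

*Proof of Theorem 1.3.* Restrictions preserve membership in $\Sigma_k$. For the converse, fix a target space $\bar E$ by capping $\dim E$ at $70k^4$ in the Gaussian model, and capping each $\dim E^\pm$ at $70k^4$ in the Slater model. Assume that all restrictions of $\psi$ to $\bar E$ lie in $\Sigma_k$. We use induction on $n$.

If no dimension exceeds the cap, the identity map is such a restriction. Otherwise, by symmetry, assume $\dim E^+>70k^4$. Split off a mode $e\in E^+$, and write $\psi=\psi_0+e\psi_1$.

Take a shift $X=\pm e^*\wedge\xi$, followed by the projection that sends $e$ to a vector $v$ in the remaining modes. With the appropriate sign, this restriction gives $\psi_0+(v+\xi)\psi_1$. Its admissible instances give $\psi_0+z\psi_1$ for every $z$ in the space $V^+$ of the remaining modes. All these vectors lie in $\Sigma_k$ by induction. Lemma 8.2 gives $\psi\in\Sigma_k$.

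On $\bar E$, the variety $\Sigma_k$ is the closure of the image of the map
$$(c_i,A_i)_{i\le k}\mapsto\sum_ic_i\exp A_i.$$
This map has $O(k^9)$ parameters and degree $O(k^4)$. By Bézout's inequality, the variety has degree at most $D=k^{O(k^9)}$. An affine variety of degree at most $D$ is defined set-theoretically by polynomials of degree at most $D$ [Hei83]. Pulling these back along all restrictions proves the degree bound.

For the algorithm, choose the admissible entries of $X$ and $p$ uniformly from $[6nD]$. The entries of $\bar\psi=p\sigma_X\psi$ have degree at most $2n$ in these choices. If $\psi\notin\Sigma_k$, the Schwartz–Zippel lemma gives $\bar\psi\notin\Sigma_k$ with probability at least $2/3$.

Compute $\bar\psi$ with $2^{O(k^4)}$ measurements. Then use Theorem 3.3 to decide whether
$$\Big\|\bar\psi-\sum_ic_i\exp A_i\Big\|^2$$
takes arbitrarily small values. Over $\mathbb C$, this is equivalent to $\bar\psi\in\Sigma_k$. The time is $k^{O(k^9)}\mathrm{poly}(n,\tau)$. □

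## 9 Hardness of Slater Rank

For completeness, we adapt the substitution reduction for ordinary tensors [Hås90, Der14].

**Proposition 9.1.** *Computing the Slater rank of an explicitly given tensor of order three is NP-hard over $\mathbb R$ and $\mathbb C$.*

*Proof.* Minimum-rank matrix completion is NP-hard over these fields [Pee96]. Give the rows and columns of a partial matrix disjoint sets of modes. Write its known part as a 2-form $M$, and its missing positions as wedges of basis vectors $\alpha_1,\dots,\alpha_u$. With new modes $c,x_1,\dots,x_u$, put
$$T=c\wedge M+\sum_sx_s\wedge\alpha_s.$$
We claim that its Slater rank is $u+r$, where $r$ is the minimum rank of a completion. The upper bound follows from
$$T=c\wedge\Big(M+\sum_st_s\alpha_s\Big)+\sum_s(x_s-t_sc)\wedge\alpha_s.$$

For the lower bound, start with a $k$-term decomposition and eliminate $x_1,\dots,x_u$ in order. At step $s$, contraction with $x_s^*$ gives $\alpha_s$ plus a combination of earlier $\alpha$'s, which is nonzero. Hence some term has a factor $x_s-v$, with $v$ in the span of the other remaining modes. Substituting $v$ for $x_s$ kills that term.

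After $u$ steps, contract with $c^*$. This writes some completion $M+\sum_st_s\alpha_s$ as a sum of at most $k-u$ wedges of two vectors. Its alternating matrix has twice the rank of the completion, so $r\le k-u$. □
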